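\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}{Remark}

\begin{document}
\title{Prediction under Discounted Loss\\ by Averaging over Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernov and Zhdanov proved that the loss bound of the Aggregating Algorithm
survives arbitrary discounting. This note derives their theorem from Jensen's
inequality and a telescoping sum, by averaging undiscounted copies of the
algorithm started at different steps. Their two bounds for convex games follow
as corollaries.
\end{abstract}

\section{Introduction}

In prediction with expert advice, Learner forecasts a sequence of outcomes and
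tries to do almost as well as the best of $K$ Experts. A game consists of an
outcome set $\Omega$, a prediction set $\Gamma$ and a loss function
$\lambda\colon\Gamma\times\Omega\to[0,\infty]$. Chernov and Zhdanov~\cite{CZ}
added a player, Accountant, who decides how fast the past is forgotten.

\begin{protocol}\label{prot}
Initially $\dL_0=\dL_0^1=\dots=\dL_0^K=0$. At step $t=1,2,\dots$:
\begin{enumerate}
\item Accountant reveals $\alpha_{t-1}\in(0,1]$.
\item Experts reveal $\gamma_t^1,\dots,\gamma_t^K\in\Gamma$.
\item Learner chooses $\gamma_t\in\Gamma$.
\item Reality reveals $\omega_t\in\Omega$. Write
  $\ell_t=\lambda(\gamma_t,\omega_t)$ and $\ell_t^k=\lambda(\gamma_t^k,\omega_t)$.
\item The totals become $\dL_t=\alpha_{t-1}\dL_{t-1}+\ell_t$ and
  $\dL_t^k=\alpha_{t-1}\dL_{t-1}^k+\ell_t^k$.
\end{enumerate}
\end{protocol}

Put $\beta_0=0$, $\beta_1=1$ and $\beta_t=1/(\alpha_1\cdots\alpha_{t-1})$, so that
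$\beta_T\dL_T=\sum_{t=1}^T\beta_t\ell_t$, and likewise for Experts. Let
\[
 d_s=\beta_s-\beta_{s-1}\ge0,\qquad L_{s,t}^k=\ell_s^k+\dots+\ell_t^k,
\]
where empty sums are zero. Since $\beta_t=d_1+\dots+d_t$, we have
\begin{equation}\label{eq:suffix}
 \beta_T\dL_T^k=\sum_{s=1}^T d_sL_{s,T}^k .
\end{equation}
So the discounted game is a weighted sum of ordinary games: a new one begins at
each step $s$, and it has weight $d_s$ forever. Learner knows $d_s$ when that game
begins. He can therefore run an undiscounted algorithm in each game and average
the recommendations with these same weights. This is the whole idea of the proof.

The central result of~\cite{CZ}, on which its regression bounds also rest, is
Theorem~\ref{thm:main} below. The original proof analyses a modified algorithm
whose weights are raised to the power $\alpha_{t-1}$ at each step. One induction
shows that these weights stay subnormalized, so that they can be enlarged to a
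distribution, and another relates them to the discounted losses. For convex games
the analysis is done again with varying exponents, and then a third time for the
quantile bound. The present proof has no modified update and no invariant to
maintain. It adds one use of Jensen's inequality to Vovk's undiscounted
telescoping argument~\cite{Vovk90}, and it is carried out only once.

Several ingredients have appeared before. Identity~\eqref{eq:suffix} is summation
by parts. The closest use of it is by Yang, Yang and Zhang~\cite[Lemma~1]{YYZ},
who apply it to a single algorithm with small regret on every interval. They cover
all discount sequences simultaneously, at the price of a dependence on $\log T$
that Theorem~\ref{thm:main} does not allow. Starting a copy of an algorithm at
every step is familiar from Willems~\cite{Willems} and from Hazan and
Seshadhri~\cite{HS}, where the copies are reweighted by their performance. The
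point here is that the fixed weights $d_s$ make combining the copies free. I have
not seen this observation elsewhere. Discounted bounds have also been derived from
Fixed Share~\cite{CGLS} and by rescaling the losses by $\beta_t$~\cite{ZBY}. For
Theorem~\ref{thm:main}, rescaling leads to the decreasing learning rates
$\eta/\beta_t$, whose usual analysis (see~\cite{REGK}) rests on the same
power-mean inequality as~\cite{CZ}.

Section~\ref{sec:linear} contains the full proof of the main theorem.
Section~\ref{sec:convex} deduces the bounds for convex games.
Section~\ref{sec:regression} applies the averaging to an arbitrary strategy, with
regression as an example.

\section{The Linear Bound}\label{sec:linear}

Fix $c\ge1$ and $\eta>0$. The only assumption on the game is Vovk's condition: for
every finite family of predictions $\gamma^i\in\Gamma$ and every probability
vector $(p^i)$,
\begin{equation}\label{eq:cond}
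 \exists\gamma\in\Gamma\ \forall\omega\in\Omega\qquad
 \lambda(\gamma,\omega)\le-\frac c\eta\ln\sum_i p^i\e^{-\eta\lambda(\gamma^i,\omega)} .
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{CZ}}]\label{thm:main}
Under condition~\eqref{eq:cond}, Learner can play Protocol~\ref{prot} so that, for
all $T$ and $k$,
\[
 \dL_T\le c\dL_T^k+\frac{c\ln K}{\eta}.
\]
\end{theorem}

The game need not be convex, losses may be infinite, and the discounts may depend
on the past play.

\subsection{The Strategy}

Let $w^k=1/K$ and
\[
 Z_{s,t}=\sum_k w^k\e^{-\eta L_{s,t}^k},\qquad\text{so that } Z_{s,s-1}=1 .
\]
At step $t$, Learner averages the ordinary exponential weights over all starting
times:
\[
 p_t^k=\sum_{s=1}^t\frac{d_s}{\beta_t}\cdot
 \frac{w^k\e^{-\eta L_{s,t-1}^k}}{Z_{s,t-1}} .
\]
This is a probability vector, and it depends only on moves already made. He
outputs a prediction $\gamma_t$ given by~\eqref{eq:cond} for the weights $p_t^k$
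and the predictions $\gamma_t^k$. (If a denominator is zero, every Expert has
already suffered an infinite loss, and Learner may predict anything.)

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $T$ and $k$. We may assume $\dL_T^k<\infty$, so all $Z_{s,t}$ with $t\le T$ are
positive. By~\eqref{eq:cond} and the convexity of $-\ln$,
\[
 \frac\eta c\,\beta_t\ell_t
 \le-\beta_t\ln\sum_{s=1}^t\frac{d_s}{\beta_t}\,\frac{Z_{s,t}}{Z_{s,t-1}}
 \le\sum_{s=1}^t d_s\ln\frac{Z_{s,t-1}}{Z_{s,t}} .
\]
Sum over $t\le T$. For each $s$ the logarithms telescope. Using
$Z_{s,T}\ge\e^{-\eta L_{s,T}^k}/K$ and then~\eqref{eq:suffix}, we get
\[
 \frac\eta c\,\beta_T\dL_T
 \le\sum_{s=1}^T d_s\ln\frac1{Z_{s,T}}
 \le\sum_{s=1}^T d_s\bigl(\eta L_{s,T}^k+\ln K\bigr)
 =\beta_T\bigl(\eta\dL_T^k+\ln K\bigr).
\]
Dividing by $\eta\beta_T/c$ proves the theorem.\qed

\begin{remark}\label{rem:prior}
The proof allows any positive weights $w^k$ with sum $1$. It also allows countably
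many Experts, if~\eqref{eq:cond} holds for countable families. Let $G$ be a finite
non-empty set of Experts with equal weights and total weight $w(G)$. By Jensen's
inequality,
$Z_{s,T}\ge w(G)\exp\bigl(-\frac{\eta}{|G|}\sum_{k\in G}L_{s,T}^k\bigr)$.
With this estimate the last display gives
\[
 \dL_T\le\frac c{|G|}\sum_{k\in G}\dL_T^k+\frac c\eta\ln\frac1{w(G)} .
\]
\end{remark}

\begin{remark}
Computing $p_t$ takes $O(tK)$ operations, against $O(K)$ in~\cite{CZ}. There is an
$O(K)$ variant with an equally short proof, in which the copies are pooled into one
vector. Put
\[
 q_0^k=\frac1K,\qquad
 p_t^k=\frac{\beta_{t-1}q_{t-1}^k+d_t/K}{\beta_t},\qquad
 q_t^k=\frac{p_t^k\e^{-\eta\ell_t^k}}{\sum_i p_t^i\e^{-\eta\ell_t^i}} .
\]
If $\dL_T^k<\infty$ and $t\le T$, then~\eqref{eq:cond} and the concavity of $\ln$ give
\[
 \eta\beta_t(\ell_t/c-\ell_t^k)\le\beta_t\ln\frac{q_t^k}{p_t^k}
 \le\beta_t\ln(Kq_t^k)-\beta_{t-1}\ln(Kq_{t-1}^k).
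\]
Summing over $t$ and using $q_T^k\le1$ proves Theorem~\ref{thm:main} again. This
update is Fixed Share~\cite{HW}. The telescoping device is the one used for
decreasing learning rates by Orseau, Lattimore and Legg~\cite[\S\,6]{OLL}; see
also~\cite{GS,FHPF}.
\end{remark}

\section{Square-Root Bounds in Convex Games}\label{sec:convex}

Call a game \emph{convex} if, for every finite family of predictions $\gamma^i$ and
every probability vector $(p^i)$,
\begin{equation}\label{eq:convex}
 \exists\gamma\in\Gamma\ \forall\omega\in\Omega\qquad
 \lambda(\gamma,\omega)\le\sum_i p^i\lambda(\gamma^i,\omega).
\end{equation}
The bounds of~\cite{CZ} are expressed through $B_T/\beta_T$, where
$B_T=\sum_{t=1}^T\beta_t$. It costs nothing to use instead the effective horizon
of~\cite{ZBY},
\[
 V_T=\sum_{t=1}^T(\beta_t/\beta_T)^2\le B_T/\beta_T .
\]

\begin{theorem}[{cf.\ \cite[Theorem~2]{CZ}}]\label{thm:convex}
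In a non-empty convex game with losses in $[0,1]$, Learner can play
Protocol~\ref{prot} so that, for all $T$ and $k$,
\[
 \dL_T\le\dL_T^k+\sqrt{V_T\ln K}.
\]
\end{theorem}

A varying learning rate can be absorbed into the discount, so
Theorem~\ref{thm:main} already does the main work.

\subsection{An Auxiliary Game}

Let predictions be probability vectors $p$, let outcomes be vectors $\xi$ of
non-negative reals, and let the loss be the mix loss (see~\cite{REGK})
\[
 m(p,\xi)=-\ln\sum_k p^k\e^{-\xi^k}.
\]
Expert $k$ always predicts the $k$th unit vector and loses $\xi^k$. Taking the
weighted average of the predictions satisfies~\eqref{eq:cond} with equality for
$c=\eta=1$, even for countable families.

Put $\sigma_0=0$ and $\sigma_t=(\beta_1^2+\dots+\beta_t^2)^{1/2}=\beta_t\sqrt{V_t}$.
In the auxiliary game, use the discount $\sigma_{t-1}/\sigma_t\in(0,1]$ at each step
$t\ge2$, so that $\sigma_t$ takes the place of $\beta_t$. Theorem~\ref{thm:main}
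supplies vectors $p_t$, each chosen before $\xi_t$ is known, such that for all $T$
and $k$
\begin{equation}\label{eq:mix}
 \sum_{t=1}^T\sigma_t\,m(p_t,\xi_t)\le\sum_{t=1}^T\sigma_t\xi_t^k+\sigma_T\ln K .
\end{equation}
Note also that
$\beta_t^2=\sigma_t^2-\sigma_{t-1}^2\le2\sigma_t(\sigma_t-\sigma_{t-1})$, whence
\begin{equation}\label{eq:sum}
 \sum_{t=1}^T\beta_t^2/\sigma_t\le2\sigma_T .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:convex}}

If $K=1$, Learner copies the Expert. Otherwise let $a=2\sqrt{\ln K}$ and
$\eta_t=a\beta_t/\sigma_t$. Learner obtains $\gamma_t$ from~\eqref{eq:convex} with
the weights $p_t$, and then passes the outcome $\xi_t^k=\eta_t\ell_t^k$ to the
auxiliary game. Hoeffding's lemma~\cite[Lemma~2.2]{CBL} states that
$\ln\mathrm{E}\,\e^{-hX}\le-h\,\mathrm{E}X+h^2/8$ for every real $h$ and every random
variable $X$ with values in $[0,1]$. Hence
$m(p_t,\xi_t)\ge\eta_t\ell_t-\eta_t^2/8$. By~\eqref{eq:mix} and~\eqref{eq:sum},
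\[
 a\beta_T(\dL_T-\dL_T^k)
 \le\sigma_T\ln K+\frac{a^2}8\sum_{t=1}^T\frac{\beta_t^2}{\sigma_t}
 \le2\sigma_T\ln K .
\]
Dividing by $a\beta_T$ proves the theorem.\qed

\subsection{Competing with a Fraction of the Experts}

For $\epsilon\in(0,1]$, let $\dL_T^\epsilon$ be any number such that
$\dL_T^k\le\dL_T^\epsilon$ for at least $\epsilon K$ Experts. Theorem~3 of~\cite{CZ}
gives the next bound with $B_T/\beta_T$ in place of $V_T$ and $7$ in place of
$1+\ln2$. It also assumes that $\Omega$ is finite and the game is compact.

\begin{theorem}\label{thm:quantile}
In a non-empty convex game with losses in $[0,1]$, Learner can play
Protocol~\ref{prot} so that, for all $T$ and $\epsilon\in(0,1]$,
\[
 \dL_T\le\dL_T^\epsilon+2\sqrt{V_T\ln(1/\epsilon)}+(1+\ln2)\sqrt{V_T}.
\]
\end{theorem}

The grid of learning rates below comes from~\cite{CV,CZ}. Choosing the weights so
as to cancel a linear term is a standard device, used for example in~\cite{LS,KE}.

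\begin{proof}
Run the auxiliary game with Experts $(k,j)$, where $k\le K$ and $j=1,2,\dots$, and
with initial weights $2^{-j}/K$, as in Remark~\ref{rem:prior}. Put
$h_{t,j}=j\beta_t/\sigma_t$. Learner applies~\eqref{eq:convex} with weights
proportional to
\[
 u_t^k=\sum_j p_t^{k,j}\,\e^{-h_{t,j}^2/2}\sinh h_{t,j}\in(0,1].
\]
Then the numbers $r_t^k=\ell_t-\ell_t^k\in[-1,1]$ satisfy $\sum_k u_t^kr_t^k\le0$. He
passes to the auxiliary game the outcome
\[
 \xi_t^{k,j}=\tfrac12+\tfrac12h_{t,j}^2-h_{t,j}r_t^k\ge0 .
\]
For $|r|\le1$, convexity of the exponential gives
$\e^{hr}\le\cosh h+r\sinh h\le\e^{h^2/2}+r\sinh h$. Therefore
\[
 \sum_{k,j}p_t^{k,j}\e^{1/2-\xi_t^{k,j}}\le1+\sum_k u_t^kr_t^k\le1,
\]
that is, $m(p_t,\xi_t)\ge\frac12$. Fix $j$ and apply Remark~\ref{rem:prior} to
$G=\{(k,j):\dL_T^k\le\dL_T^\epsilon\}$, which has weight at least $\epsilon2^{-j}$.
The terms $\frac12$ cancel, leaving
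\[
 j\beta_T(\dL_T-\dL_T^\epsilon)
 \le\frac{j^2}2\sum_{t=1}^T\frac{\beta_t^2}{\sigma_t}+\sigma_T\ln\frac{2^j}\epsilon
 \le\sigma_T\Bigl(j^2+j\ln2+\ln\frac1\epsilon\Bigr)
\]
by~\eqref{eq:sum}. Divide by $j\beta_T$ and take
$j=\lfloor\sqrt{\ln(1/\epsilon)}\rfloor+1$.
\end{proof}

\section{Other Strategies and Regression}\label{sec:regression}

In a convex game, the copies being averaged need not use exponential weights. Let
$S$ be any deterministic strategy for the undiscounted game, possibly using side
information. Let $L_{s,T}^S$ be the total loss over steps $s,\dots,T$ of a fresh
copy of $S$ started at step $s$.

\begin{proposition}\label{prop}
In a convex game with finite losses, Learner can ensure that, for all $T$,
\[
 \dL_T\le\sum_{s=1}^T\frac{d_s}{\beta_T}L_{s,T}^S .
\]
\end{proposition}

\begin{proof}
At step $t$, apply~\eqref{eq:convex} to the predictions of the copies $s\le t$, with
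weights $d_s/\beta_t$. If copy $s$ loses $\ell_{s,t}$ at this step, then
$\beta_t\ell_t\le\sum_{s\le t}d_s\ell_{s,t}$. Sum over $t\le T$.
\end{proof}

Suppose that $S$ has regret at most $F(n)$ after $n$ steps, for all $n$, with $F$
concave. Identity~\eqref{eq:suffix} for unit losses reads
$\sum_s d_s(T-s+1)=B_T$. So Proposition~\ref{prop}, identity~\eqref{eq:suffix} and
Jensen's inequality bound the discounted regret by $F(B_T/\beta_T)$. This explains
why $B_T/\beta_T$ replaces $T$ throughout~\cite{CZ}.

For an example, take the square loss with inputs $x_t\in\R^n$ and outcomes
$y_t\in[-Y,Y]$. Let Expert $\theta\in\R^n$ predict $\theta'x_t$. For each $a>0$,
Vovk~\cite[Theorem~1]{Vovk01} gives a strategy $S$ such that, for all $\theta$ and
all $s\le T$,
\[
 L_{s,T}^S\le L_{s,T}^\theta+a\|\theta\|^2
 +Y^2\ln\det\Bigl(I+\frac1a\sum_{t=s}^T x_tx_t'\Bigr).
\]
Since $\ln\det$ is concave on positive definite matrices, averaging over $s$ yields
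\[
 \dL_T\le\dL_T^\theta+a\|\theta\|^2
 +Y^2\ln\det\Bigl(I+\frac1a\sum_{t=1}^T\frac{\beta_t}{\beta_T}x_tx_t'\Bigr).
\]
This is the determinant bound of~\cite[Theorem~4]{CZ} for a symmetric outcome
interval.

\end{document}
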